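# Pre-Log versus Post-Log: A Logarithmic Dose Threshold for CT Image Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract**—Low-dose CT images can be reconstructed from post-log data by penalized weighted least squares (PWLS), or from pre-log data with the nonconvex shifted-Poisson (SP) likelihood. Many pre-corrections and weightings have been designed to remove the low-dose bias of PWLS. This paper determines how far any such design can go. Consider $N$ rays with bounded attenuation, incident count $I_0$ and electronic noise variance $\sigma^2$, and let $q=I_0^2/(I_0+\sigma^2)$. For a well-conditioned problem at a fixed dose per ray, the best ray-wise post-log method has worst-case error $\exp(-\Theta(\log N/\log\log N))$, whereas SP has error $O(N^{-1/2})$. A polynomial post-log rate is possible if and only if $q\gtrsim\log N$. The lower bound allows arbitrary nonlinear corrections, data-dependent weights, local filters, and any regularizer that ignores a constant image offset. Above the threshold, an explicit post-log method attains the SP covariance to first order for every full-rank system matrix. We also show that when the darkest rays fall far below the electronic noise level, no unbiased convex data-fidelity term is as efficient as SP.

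**Index Terms**—Low-dose CT, post-log model, shifted-Poisson model, minimax lower bounds, rational approximation, statistical efficiency.

## I. Introduction

The logarithm of the measured X-ray intensity turns computed tomography (CT) into a linear inverse problem. At low dose it also introduces bias, and electronic noise can leave it undefined. One response is to repair the data and keep the quadratic cost. Another is to fit the raw data with a more complicated cost. Experiments can compare particular versions of the two approaches, but they cannot exclude a better repair. This section reviews both approaches and then describes results that cover all local repairs at once.

### A. Background

Post-log methods estimate each line integral, assign it a weight, and solve a penalized weighted least squares (PWLS) problem [2]. Fessler [3] analyzed the resulting low-count bias. Proposed remedies include adaptive filtering [4], recursive filtering [5], local linear and pointwise Bayesian restoration [6], and zero-count corrections [7]. Recently, Gomez, Swanson and Tamasan [8] proved central limit theorems for post-log data without electronic noise. Their correction terms allow the dose per ray to grow like an arbitrarily small power of the number of rays. These works analyze specific corrections and do not bound what other corrections could achieve.

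Pre-log methods model the raw measurements. Fu et al. [9] compared the two families experimentally. Ye, Ravishankar, Long and Fessler [1] combined the shifted-Poisson (SP) model with learned transforms in SPULTRA. They observed less bias than with PWLS under the same regularizer, attributed the difference to the post-log model itself, and accepted a nonconvex data-fidelity term in return. Ding et al. [10] proposed a mixed Poisson–Gaussian alternative. Lou et al. [11] gave recovery guarantees for a pre-log method based on monotone variational inequalities. For the different problem of linear Poisson imaging, Spitzer et al. [12] found quadratic costs competitive even at low counts.

Two questions thus underlie [1]. Is the post-log bias unavoidable? Is the nonconvexity necessary?

Our analysis uses several established ideas. Estimating a functional through an unbiased estimate of an approximating polynomial is standard [13]–[15]. Without electronic noise, the digamma function of the count plus one is a classical log-intensity estimate with exponentially small bias. Reducing a low-degree function of many bits to a univariate polynomial goes back to Minsky and Papert [16]. Our Fisher information bound uses the argument of Stam [17], in the discrete form due to Kagan [18]. The cost of requiring a convex loss was studied for linear regression by Feng et al. [19].

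### B. Contributions

The main result is a lower bound for every post-log method whose corrections and weights are computed locally. A matching construction shows that the critical dose is

$$I_0\asymp\log N+\sigma\sqrt{\log N}.$$

Far below this dose, the post-log error decreases more slowly than every power of $N$. Above a constant multiple of it, one weighted least squares problem matches the SP covariance. The SP estimator has no such threshold.

The lower bound treats photons as independent coins. Each term of the PWLS cost depends on few coins, so an accurate method would give an impossibly good low-degree rational approximation of the logarithm. A simulation lemma shows that electronic noise acts as a further loss of coins.

We also determine the price of convexity, up to a subpolynomial factor. It is bounded when the darkest ray receives at least about $\sigma$ photons, and it can be arbitrarily large otherwise.

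### C. Organization

Section II defines the estimators. Section III constructs the post-log corrections. Section IV states the theorems, and Section V concludes. Complete proofs are in the supplement, Section VI.

## II. Problem Formulation

We observe $N\ge3$ independent measurements

$$Y_i=\mathrm{Poisson}\{\lambda_i\}+\mathcal N\{0,\sigma^2\},\qquad \lambda_i=I_0e^{-l_i},\qquad 0\le l_i\le L. \tag{1}$$

The noise-equivalent counts of ray $i$ and of an unattenuated ray are

$$q_i\triangleq\frac{\lambda_i^2}{\lambda_i+\sigma^2},\qquad q\triangleq\frac{I_0^2}{I_0+\sigma^2}.$$

Thus $e^{-2L}q\le q_i\le q\le I_0$. The system matrix is $\mathbf A\in\mathbb R^{N\times p}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L$ and may change between occurrences.

A *post-log rule with window $m$* consists of measurable functions $g_i\in\mathbb R$ and $w_i\ge0$ of the measurements in a fixed set $B_i$ of at most $m$ rays. These sets may overlap arbitrarily. The functions may be unbounded, may differ between rays, and may depend on $\mathbf A$, $I_0$, $\sigma$ and the class of objects. The rule is *ray-wise* if $B_i=\{i\}$. The reconstruction $\hat{\mathbf x}$ is any local minimizer of

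$$\frac12\sum_{i=1}^N w_i\big(g_i-[\mathbf{Ax}]_i\big)^2+\mathsf R(\mathbf x). \tag{P1}$$

We assume that some image $\mathbf e$ with $\mathbf{Ae}>0$ entrywise satisfies

$$\mathsf R(\mathbf x+s\mathbf e)=\mathsf R(\mathbf x)\quad\text{for all }\mathbf x\text{ and }s\in\mathbb R. \tag{2}$$

Taking $\mathbf e$ constant covers total variation, edge-preserving difference penalties, and learned penalties on mean-removed patches, at any strength. The regularizer may be nonconvex and may depend on the data.

Some restriction on $\mathsf R$ is needed for "post-log" to have meaning. With $w_i=1$, $g_i=-Y_i$ and $\mathsf R(\mathbf x)=\sum_i(I_0e^{-[\mathbf{Ax}]_i}-[\mathbf{Ax}]_i^2/2)$, the cost (P1) is the pre-log Poisson cost up to a constant.

We measure the error by

$$\Delta\triangleq\min\{1,\|\mathbf A\hat{\mathbf x}-\mathbf l\|_\infty\},$$

and set $\Delta=1$ if all weights vanish. The largest image error is at least $\Delta$ divided by the longest path length.

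The SP estimator minimizes

$$\mathsf L(\mathbf x)=\sum_{i=1}^N\Big\{I_0e^{-[\mathbf{Ax}]_i}-(Y_i+\sigma^2)\log\big(I_0e^{-[\mathbf{Ax}]_i}+\sigma^2\big)\Big\} \tag{P2}$$

subject to $-1\le[\mathbf{Ax}]_i\le L+1$ for all $i$. Negative values of $Y_i+\sigma^2$ are kept.

When $\mathbf A$ has full column rank and $\mathbf l=\mathbf{Ax}$, our benchmark is the oracle

$$\mathbf x^\circ\triangleq\mathbf x-\mathbf F^{-1}\mathbf A^T\boldsymbol\zeta,\qquad \zeta_i\triangleq\frac{\lambda_i(Y_i-\lambda_i)}{\lambda_i+\sigma^2},\qquad \mathbf F\triangleq\mathbf A^T\mathbf{QA}, \tag{3}$$

where $\mathbf Q=\mathrm{diag}\{q_i\}$. It is unbiased with covariance $\mathbf F^{-1}$. Writing $\|\mathbf z\|_{\mathbf F}^2=\mathbf z^T\mathbf{Fz}$, we have $\mathbb E\|\mathbf x^\circ-\mathbf x\|_{\mathbf F}^2=p$.

Let $\mathbf P$ be the orthogonal projector onto $\mathrm{range}(\mathbf A)$, and let $h=\max_iP_{ii}$. Then $p\le hN$, and $\|\mathbf u\|_\infty\le\sqrt h\|\mathbf u\|_2$ on that range. The post-log rates involve the exponent

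$$\kappa(\nu)\triangleq\frac{\log N}{\log\big(2+(\log N)/\nu\big)}. \tag{4}$$

## III. Algorithm

This section constructs two ray-wise rules. The first attains the optimal post-log exponent up to a constant factor. The second is efficient above the threshold.

### A. Polynomial Design

Define the polynomials

$$U_j(y;\lambda)\triangleq I_0^{-j}\,\frac{\partial^j}{\partial s^j}\Big[(1+s)^y\,e^{-\frac{\sigma^2}{2}\log^2(1+s)-\lambda s}\Big]_{s=0}. \tag{5}$$

For example, $U_1=(y-\lambda)/I_0$ and $U_2=((y-\lambda)^2-y-\sigma^2)/I_0^2$. If $Y$ follows (1) with mean $\lambda'$, the bracket has expectation $e^{s(\lambda'-\lambda)}$. Hence $\mathbb EU_j(Y;\lambda)=((\lambda'-\lambda)/I_0)^j$.

For $f$ analytic near $1$, put

$$\hat f_k(y)\triangleq\sum_{j=0}^k\frac{f^{(j)}(1)}{j!}\,U_j(y;I_0). \tag{6}$$

Its expectation is the degree-$k$ Taylor polynomial of $f$ at $1$, evaluated at the transmission $z=e^{-l}$.

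### B. Pre-Correction and Weighting Step

Let $\delta>0$ be a sufficiently small constant depending on $L$. The first rule is

$$w_i=1,\qquad g_i=\hat f_k(Y_i),\qquad f(z)=-\log z,\qquad k=\lfloor\delta\kappa(q)\rfloor. \tag{7}$$

Data-dependent weights are correlated with the corrected data. The second rule therefore estimates the weight and the product $w_ig_i$ separately. Let $\alpha=I_0/(I_0+\sigma^2)$ and

$$\omega(z)\triangleq\frac{z^2}{\alpha z+1-\alpha},\qquad \chi(z)\triangleq-\omega(z)\log z,$$

so that $q\,\omega(e^{-l_i})=q_i$. With $k=\lfloor\delta q\rfloor$, set

$$w_i=q\max\{\hat\omega_k(Y_i),\,e^{-2L}/2\},\qquad g_i=q\,\hat\chi_k(Y_i)/w_i. \tag{8}$$

### C. Computational Cost

Both rules are scalar functions that are defined for negative measurements and can be computed before the scan. Reconstruction then requires one weighted least squares solve, with no surrogate updates.

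## IV. Error Analysis

### A. The Post-Log Threshold

The lower bound uses only the sinograms $\mathbf l^0+t\mathbf 1$, with $\mathbf l^0$ known and $t$ unknown. This family occurs in every scanner geometry. Indeed, the function $\pi^{-1}(R^2-|\mathbf r|^2)^{-1/2}$ on the ball $|\mathbf r|<R$ has integral $1$ along every line through that ball. Averaging over radii $R$ large enough to meet all measured rays gives a smooth nonnegative object with sinogram $\mathbf 1$. The object need not lie on the reconstruction grid.

**Theorem 1.** *Let $0<\tau\le1$ and $\mathbf l^0\in[0,L-\tau]^N$, and let the true sinogram be $\mathbf l^0+t\mathbf 1$ with $t\in[0,\tau]$. Assume $\nu\triangleq\min\{mI_0,m^2q\}\le\log N$. For every post-log rule with window $m$ and every regularizer satisfying (2),*

$$\sup_t\ \mathbb E_t\Delta\ \ge\ e^{-C(1+\kappa(\nu))}-\frac1N. \tag{9}$$

*For a ray-wise rule, $\nu=q$ and also*

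$$\sup_t\ \mathbb P_t\big\{\Delta\ge e^{-C(1+\kappa(q))}\big\}\ \ge\ 10^{-5}-\frac2N. \tag{10}$$

*Here $C$ depends only on $\tau$.*

By (10), the error of a ray-wise rule does not come only from events of vanishing probability. By (9), at fixed dose no filter with window $o(\log N)$ gives a polynomial rate.

If (2) is weakened to $|\mathsf R(\mathbf x+s\mathbf e)-\mathsf R(\mathbf x)|\le\Lambda|s|$, the proof gives the same bounds for $\Delta+\Lambda/\sum_i[\mathbf{Ae}]_iw_i$. The added term bounds the offset that the regularizer itself can impose. The learned regularizer in [1] is Lipschitz, so this version applies to it.

**Theorem 2.** *Let $\mathbf A$ be any matrix of full column rank, let $\mathbf l=\mathbf{Ax}\in[0,L]^N$, and take $\mathsf R=0$.*

*(a) At every dose, rule (7) satisfies*

$$\frac1N\,\mathbb E\|\mathbf A(\hat{\mathbf x}-\mathbf x)\|_2^2\le Ce^{-c\kappa(q)}+\frac{Cp}{\sqrt N}.$$

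*(b) There is $C_0=C_0(L)$ such that, if $q\ge C_0\log(eN/p)$, rule (8) satisfies*

$$\mathbb E\|\hat{\mathbf x}-\mathbf x^\circ\|_{\mathbf F}^2\le Cp/q.$$

In (b), the mean squared distance from the oracle is a fraction $C/q$ of the oracle's own error. No condition is placed on the conditioning of $\mathbf A$ or on the number of voxels.

The next result is the pre-log benchmark. Its proof uses standard tools.

**Theorem 3.** *Let $\mathbf A$ and $\mathbf x$ be as in Theorem 2, with any $I_0>0$ and $\sigma\ge0$.*

*(a) Every stationary point of (P2) satisfies $\mathbb E\|\mathbf A(\hat{\mathbf x}-\mathbf x)\|_2\le C\sqrt{p/q}$.*

*(b) If $hp/q\to0$, global minimizers of (P2) satisfy $\|\hat{\mathbf x}-\mathbf x^\circ\|_{\mathbf F}^2/p\to0$ in probability.*

*(c) For $\sigma>0$, the exact Fisher information $\mathbf F^*$ of model (1) satisfies*

$$\mathbf F\preceq\mathbf F^*\preceq\sigma^2(e^{1/\sigma^2}-1)\,\mathbf F.$$

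For $\sigma=5$, the value used in [1], the SP covariance $\mathbf F^{-1}$ is thus within $2.03\%$ of the exact Cramér–Rao bound at every dose.

**Corollary 1.** *Let $N\to\infty$ with $L$ fixed, $\mathbf A$ of full column rank, $hN$ bounded, and $\mathbf 1\in\mathrm{range}(\mathbf A)$. The values of $I_0$ and $\sigma$ may vary with $N$. Let $E_N$ be the infimum of $\sup_{\mathbf{Ax}\in[0,L]^N}\mathbb E\Delta$ over ray-wise rules and regularizers satisfying (2).*

1. *For fixed $I_0$ and $\sigma$, $E_N=\exp(-\Theta(\log N/\log\log N))$.*
2. *$E_N=O(N^{-a})$ for some $a>0$ if and only if $\liminf q/\log N>0$.*
3. *$E_N\to0$ if and only if $q\ge N^{-o(1)}$.*

*In all cases, the SP estimator has $\mathbb E\Delta=O((Nq)^{-1/2})$.*

*Proof.* Theorem 2(a) and $\|\mathbf u\|_\infty\le\sqrt h\|\mathbf u\|_2$ give $E_N=O(e^{-c\kappa(q)})$, since $p$ is bounded and $\kappa\le\log N/\log2$. For $q\le\log N$, (9) with $\mathbf l^0=\mathbf 0$ gives the lower bound. The three statements now follow from (4). The SP bound follows from Theorem 3(a). ∎

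At a fixed dose per ray, accuracy $\varepsilon$ therefore takes $O(\varepsilon^{-2})$ rays with SP and $\varepsilon^{-\Theta(\log\log(1/\varepsilon))}$ rays with the best ray-wise post-log method.

The window size is also of the right order. If rays come in groups of $m$ with identical rows of $\mathbf A$, summing each group multiplies $q$ by $m$. At fixed dose, Theorem 2(b) then applies with $m\asymp\log N$.

### B. The Price of Convexity

Between (P1) and (P2) lie the convex pre-log costs $\sum_i\Psi(Y_i,[\mathbf{Ax}]_i)$, with the same $\Psi$ for all rays. Their derivative $\psi(y,l)=\partial_l\Psi(y,l)$ is nondecreasing in $l$. Let $p_l$ be the density of a measurement with line integral $l$. We call $\psi$ *admissible* if it is nondecreasing in $l$ and, for all $l\in[0,L]$,

$$\mathbb E_l\psi(Y,l)=0,\qquad V(l)\triangleq\mathbb E_l\psi(Y,l)^2<\infty,\qquad d(l)\triangleq-\mathbb E_l\big[\psi(Y,l)\,\partial_l\log p_l(Y)\big]>0.$$

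For one unknown voxel with squared path lengths $\pi_i$, the usual sandwich variance [22] is $\sum_i\pi_iV(l_i)/(\sum_i\pi_id(l_i))^2$. For SP it is $1/\sum_i\pi_iq_i$. The best worst-case ratio is

$$\Gamma^*\triangleq\inf_{\psi}\ \sup_{\{\pi_i,l_i\}}\ \frac{\big(\sum_i\pi_iV(l_i)\big)\big(\sum_i\pi_iq_i\big)}{\big(\sum_i\pi_id(l_i)\big)^2}, \tag{11}$$

taken over admissible $\psi$ and finite families with $\pi_i>0$ and $l_i\in[0,L]$.

**Theorem 4.** *Let $\sigma\ge1$ and $\varrho\triangleq\min\{I_0,\sigma\}/(I_0e^{-L})$. Then $\Gamma^*\le C\max\{1,\varrho\}$, and for $\varrho\ge2$,*

$$\Gamma^*\ge c\,\varrho\,e^{-C\sqrt{\log\varrho}}.$$

*Here $c$ and $C$ are absolute constants, independent of $L$.*

Thus $\Gamma^*=\varrho^{1-o(1)}$ as $\varrho\to\infty$. Rays far below the noise level should be strongly downweighted, and an unbiased convex cost cannot do this without inflating its variance. In this regime the nonconvexity in [1] is statistically necessary.

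## V. Conclusions

The low-dose limitation of PWLS cannot be removed by a better local pre-correction or weighting. Post-log reconstruction needs on the order of $\log N$ noise-equivalent counts per ray to reach a polynomial rate, and that order is enough for first-order efficiency. In a well-conditioned problem, the SP estimator needs only the total $Nq$ to be large.

The threshold is determined up to constant factors. The constants in the proofs are large and do not give a numerical dose for a particular scanner. The analysis assumes a monoenergetic source, and the upper bounds concern unregularized estimators. Filters with unbounded memory, such as the recursive filter in [5], and weights computed from an earlier reconstruction fall outside the local class. Finding the exact threshold constant remains open.

---

# Supplementary Materials

## VI. Proofs of the Theorems

### A. Preliminaries

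Write $n=\log N$, $v=I_0+\sigma^2$ and $\xi_i=Y_i-\lambda_i$. For a random variable $S$, let $\|S\|_{L^r}=(\mathbb E|S|^r)^{1/r}$.

*1) Standard inequalities.* We use the following facts.

- **Paley–Zygmund.** $\mathbb P\{|S|\ge\|S\|_{L^2}/2\}\ge\frac9{16}(\mathbb ES^2)^2/\mathbb ES^4$.
- **Hypercontractivity** [20, Ch. 10]. If $S$ is a polynomial of degree at most $k$ in independent Bernoulli$(z)$ variables with $z\le1/2$, then $\mathbb ES^4\le(9/z)^k(\mathbb ES^2)^2$.
- **Lévy** [21, Prop. 2.3]. For independent symmetric $T_i$, $\mathbb P\{\max_i|T_i|>r\}\le2\,\mathbb P\{|\sum_iT_i|>r\}$.
- **Bernstein.** $\mathbb P\{|\xi_i|>r\}\le2\exp(-r^2/(2v+2r/3))$. Hence $\|\xi_i\|_{L^j}\le C(\sqrt{jv}+j)$ for $j\ge1$.
- **Symmetrization and contraction** [21, Lemma 6.3 and Thm. 4.12]. Let $\varphi_i$ be $\Lambda$-Lipschitz with $\varphi_i(0)=0$, and let $\epsilon_i$ be independent random signs. With suprema over $\mathbf u\in\mathrm{range}(\mathbf A)$, $\|\mathbf u\|_2\le\rho$,

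$$\mathbb E\sup\Big(\sum_i\xi_i\varphi_i(u_i)\Big)^2\le16\Lambda^2\,\mathbb E\sup\Big(\sum_i\epsilon_i\xi_iu_i\Big)^2\le16\Lambda^2\rho^2pv. \tag{12}$$

*2) Electronic noise as a loss of photons.*

**Lemma 1.** *Let $0<\beta<1$ and $s=\beta^2\sigma^2>0$. There are probability densities $f_0,f_1,\dots$, independent of $\lambda$, with the following property. If $\beta\lambda\le10^{-4}s$ and $J\sim\mathrm{Poisson}\{\beta\lambda\}$, then a draw from $f_J$ is within total variation distance $3e^{-s/512}$ of $\mathrm{Poisson}\{\lambda\}+\mathcal N\{0,\sigma^2\}$.*

*Proof.* Let $\phi$ be the $\mathcal N\{0,\sigma^2\}$ density. Put $\nabla f(y)=f(y-1)-f(y)$ and $\phi_j=(1+\nabla/\beta)^j\phi$. Each $\phi_j$ integrates to $1$. Fourier transformation shows that the exact measurement density is $\sum_j\mathbb P\{J=j\}\phi_j$. We bound the negative parts of the $\phi_j$.

Up to sign, $\nabla^i\phi$ is an average of right translates of $\phi^{(i)}$. Also $\int(\phi^{(i)})^2/\phi=i!\,\sigma^{-2i}$. The binomial theorem and Cauchy–Schwarz therefore give

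$$\int_{-\infty}^b|\phi_j|\le\big(1+\sqrt{j/s}\big)^j\Big(\int_{-\infty}^b\phi\Big)^{1/2},\qquad b\le\infty. \tag{13}$$

Next we show by induction that, for $j\le s/8$,

$$\phi_j>0\quad\text{and}\quad\phi_j'\le(\beta/2)\phi_j\qquad\text{on }[j-\beta\sigma^2/4,\infty).$$

This holds for $j=0$. Assume it for $j$, with $j+1\le s/8$, and let $y\ge j+1-\beta\sigma^2/4$. Then $\phi_j(y)\le e^{\beta/2}\phi_j(y-1)$. Since $(1-\beta)e^{\beta/2}\le1-\beta/2$,

$$\phi_{j+1}(y)=\frac{\phi_j(y-1)-(1-\beta)\phi_j(y)}\beta\ge\frac{\phi_j(y-1)}2>0.$$

Expanding $\phi_{j+1}$ in translates of $\phi$ and differentiating gives

$$\sigma^2\phi_{j+1}'(y)=-y\,\phi_{j+1}(y)+\frac{j+1}\beta\phi_j(y-1)\le\Big(\frac{\beta\sigma^2}4+\frac{2(j+1)}\beta\Big)\phi_{j+1}(y).$$

The last factor in parentheses is at most $\beta\sigma^2/2$, which completes the induction.

For $j\le s/512$, it follows that $\phi_j>0$ on $[-\beta\sigma^2/8,\infty)$. By (13), the negative part of $\phi_j$ has mass at most $e^je^{-s/256}\le e^{-s/512}$. For $j>s/512$,

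$$\mathbb P\{J=j\}\int|\phi_j|\le\Big[\frac{e\beta\lambda}j\big(1+\sqrt{j/s}\big)\Big]^j\le e^{-j}.$$

Let $f_j$ be the normalized positive part of $\phi_j$. Then $\frac12\int|f_j-\phi_j|$ equals the mass of the negative part. Summing over $j$ proves the lemma. ∎

*3) Rational approximation of the logarithm.*

**Lemma 2.** *Let $k\ge1$, $0<\tau\le1$, $\gamma=\tau/(2k+1)$ and $\mathcal T=\{0,\gamma,\dots,\tau\}$. If $f(t)=\sum_{r=0}^k(a_r-tb_r)e^{-rt}$, then*

$$\sum_r|b_r|\le C^k\max_{t\in\mathcal T}|f(t)|,$$

*where $C$ depends only on $\tau$.*

*Proof.* Let $\mathsf Ef(t)=f(t+\gamma)$ and $\mu_r=e^{-r\gamma}$. Apply $(\mathsf E-\mu_r)\prod_{j\ne r}(\mathsf E-\mu_j)^2$ to $f$ at $t=0$. Only the term containing $b_r$ survives. The coefficients of this operator have absolute sum at most $2^{2k+1}$, so

$$\gamma\mu_r|b_r|\prod_{j\ne r}(\mu_r-\mu_j)^2\le2^{2k+1}\max_{\mathcal T}|f|.$$

We have $\mu_r\ge e^{-1/2}$ and $|\mu_r-\mu_j|\ge e^{-1/2}\gamma|r-j|$. Finally, $\prod_{j\ne r}|r-j|=r!(k-r)!\ge(k/2e)^k$ and $\gamma k\ge\tau/3$. Summing the resulting bounds over $r$ proves the claim. ∎

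### B. Proof of Theorem 1 - Part 1

This part reduces the problem to polynomials in independent coins. In all three parts, constants depend only on $\tau$. Define

$$X_i=[\mathbf{Ae}]_iw_i\,(g_i-l_i^0,\ 1)\in\mathbb R^2,\qquad \ell_t(a,b)=a-tb,$$

$$S_t=\sum_i\ell_t(X_i),\qquad D=\sum_i[\mathbf{Ae}]_iw_i.$$

Differentiating (P1) along $\mathbf e$ and using (2) gives $\sum_i[\mathbf{Ae}]_iw_i(g_i-[\mathbf A\hat{\mathbf x}]_i)=0$. Thus $S_t/D$ is a weighted mean of the errors $[\mathbf A\hat{\mathbf x}]_i-l_i^0-t$, and

$$\Delta\ge\tilde\Delta_t\triangleq\min\{1,|S_t|/D\}, \tag{14}$$

with $\tilde\Delta_t=1$ when $D=0$. For a $\Lambda$-Lipschitz regularizer the same sum is at most $\Lambda$ in absolute value, which proves the remark after the theorem.

Let $C_1=2\cdot10^4$ and $\beta=\min\{1,C_1\sqrt n/\sigma\}$. Note that $q\le\nu\le n$. If $\sigma^2\le I_0$ then $I_0\le2q$, and otherwise $I_0/\sigma\le\sqrt{2q}$. In both cases,

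$$\beta I_0\le2C_1\sqrt{qn}\le10^{-4}C_1^2n. \tag{15}$$

If $\beta<1$, Lemma 1 therefore applies with $s=C_1^2n$. If $\beta=1$, let $f_j$ be the law $\mathcal N\{j,\sigma^2\}$, which reproduces (1) exactly.

Now draw independent variables $K_i\sim\mathrm{Poisson}\{2\beta I_0e^{-l_i^0}\}$ and $Z_{i,j}\sim f_j$. Call this collection $\mathcal G$. Its law does not depend on $t$. On ray $i$, toss $K_i$ coins with success probability $z=e^{-t}/2$. Let $J_i$ count the successes, and output $Y_i=Z_{i,J_i}$. Since $J_i\sim\mathrm{Poisson}\{\beta\lambda_i\}$, the joint law of the outputs is within total variation $1/N$ of (1). We work in this coin model from now on.

The number of coins in a window is Poisson with mean at most $\mu=2m\beta I_0$. By (15) and $\beta\le1$, we have $\mu\le4C_1\sqrt{\nu n}$. Take

$$k=\lceil C_2\kappa(\nu)\rceil$$

with a large absolute constant $C_2\ge8$. Since $n/\nu\ge1$, this gives $k/(e\mu)\ge(2+n/\nu)^{1/4}$. The probability that some window has more than $k$ coins is thus at most

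$$N(e\mu/k)^k\le N^{1-C_2/4}\le1/N. \tag{16}$$

### C. Proof of Theorem 1 - Part 2

This part proves (9). Fix a value of $\mathcal G$ for which every window has at most $k$ coins. Each $X_i$ depends on at most $k$ coins, so $S_t$ and $D$ are polynomials of degree at most $k$ in the coins. Their conditional means have the form

$$\mathbb E_tD=\sum_{r=0}^kb_re^{-rt},\qquad \mathbb E_tS_t=\sum_{r=0}^k(a_r-tb_r)e^{-rt}.$$

If $D$ vanishes identically, then $\tilde\Delta_t=1$. Otherwise Lemma 2 gives a node $t\in\mathcal T$ with

$$\|S_t\|_{L^2}\ge|\mathbb E_tS_t|\ge C^{-k}\,\mathbb E_tD>0.$$

Put $\eta=49^{-k}/2$. Since $z\ge1/(2e)$, hypercontractivity and Paley–Zygmund give $|S_t|\ge\|S_t\|_{L^2}/2$ with probability at least $\eta$. Markov's inequality gives $D\le2\,\mathbb E_tD/\eta$ with probability at least $1-\eta/2$. Hence $|S_t|/D\ge\eta C^{-k}/4$ with probability at least $\eta/2$.

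After enlarging $C$, we obtain $\sum_{t\in\mathcal T}\mathbb E_t[\tilde\Delta_t\mid\mathcal G]\ge C^{-k}$. Average over $\mathcal G$ using (16), and divide by $|\mathcal T|=2k+2$. Returning to model (1) costs at most $1/N$, so (14) proves (9).

### D. Proof of Theorem 1 - Part 3

This part proves (10). For a ray-wise rule, condition only on the event that all $K_i\le k$. The resulting model is within total variation $2/N$ of (1), and it has three properties.

- The $X_i$ are independent.
- The mean of any bounded function of $X_i$ is a polynomial of degree at most $k$ in $e^{-t}$.
- The laws of $X_i$ at neighboring nodes $t,t'$ are within a factor $2$ of each other. Indeed, $|\partial_t\log(z^j(1-z)^{K_i-j})|\le k$ and $k\gamma\le1/2$.

For neighboring nodes and $x\in\mathbb R^2$, we also have

$$|x|\le C_3k\max\{|\ell_t(x)|,|\ell_{t'}(x)|\}, \tag{17}$$

with $C_3\ge1$.

Put $\delta_0=10^{-5}$ and $\delta_1=10^{-3}$. Suppose that $\mathbb P_t\{\tilde\Delta_t>\varepsilon\}\le\delta_0$ at every node, where $0<\varepsilon\le1/(2C_3k)$. It suffices to show that $\varepsilon\ge C^{-k}$. Let $M>0$ be the least number such that $\mathbb P_t\{D>M\}\le\delta_1$ at every node.

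*1) The summands stay near fixed centers.* We have $\mathbb P_t\{|S_t|>\varepsilon M\}\le2\delta_1$. Let $X_i'$ be independent copies of the $X_i$. Lévy's inequality bounds $\mathbb P_t\{\max_i|\ell_t(X_i-X_i')|>2\varepsilon M\}$ by $8\delta_1$. By independence,

$$\sum_i\mathbb P_t\{|\ell_t(X_i-X_i')|>2\varepsilon M\}\le16\delta_1.$$

The same bound at a neighbor $t'$ transfers to $\mathbb P_t$ with a factor $4$. With $R=2C_3k\varepsilon M$, (17) then gives $\sum_i\mathbb P_t\{|X_i-X_i'|>R\}\le80\delta_1$. So there are possible values $c_{i,t}$ of $X_i$ such that

$$\sum_i\mathbb P_t\{|X_i-c_{i,t}|>R\}\le0.08.$$

The balls of radius $R$ about $c_{i,t}$ and $c_{i,t'}$ both have $\mathbb P_t$-probability above $1/2$, so they intersect. With $c_i=c_{i,0}$ and $R_1=(4k+3)R$, it follows that $\sum_i\mathbb P_t\{|X_i-c_i|>R_1\}\le0.08$ at every node.

*2) Large summands are rare.* Let $R_2=10C_3kR_1$ and $O_i=\{x:|x-c_i|>R_2\}$. Let $O_{i,t}$ be the part of $O_i$ on which $|\ell_t(x-c_i)|\ge|x-c_i|/(C_3k)$.

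With probability at least $1/2$, we have $|S_t|\le\varepsilon M$, $D\le M$, and $|X_j-c_j|\le R_1$ for all $j$. In such a sample, replace $X_i$ by a point of $O_{i,t}$ at distance $\rho$ from $c_i$. The new sums satisfy

$$|S_t|\ge\frac\rho{C_3k}-2R_1-\varepsilon M>\varepsilon(M+\rho+R_1)\ge\varepsilon D,$$

so $\tilde\Delta_t>\varepsilon$. The samples obtained for different $i$ are disjoint, because only coordinate $i$ is farther than $R_1$ from its center. By independence, $\frac12\sum_i\mathbb P_t\{X_i\in O_{i,t}\}\le\delta_0$. Since $O_i=O_{i,t}\cup O_{i,t'}$ by (17),

$$\sum_i\mathbb P_t\{X_i\in O_i\}\le6\delta_0.$$

*3) Truncation.* Replace $X_i$ by $c_i$ whenever $X_i\in O_i$, and call the new sums $\bar S_t$ and $\bar D\ge0$. Each summand of $\bar S_t$ is within $4R_2$ of its mean.

If $\|\bar S_t\|_{L^2}\ge4R_2$, independence gives $\mathbb E\bar S_t^4\le32(\mathbb E\bar S_t^2)^2$. Paley–Zygmund then gives $|\bar S_t|>\varepsilon M$ with probability above $1/60$. But that probability is at most $\delta_1+7\delta_0$. Hence $|\mathbb E_t\bar S_t|\le4R_2\le Ck^3\varepsilon M$ at every node.

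By minimality of $M$, some node has $\mathbb P_t\{\bar D>M/2\}\ge\delta_1-6\delta_0$, and so $\mathbb E_t\bar D\ge\delta_1M/4$. Lemma 2, applied to $\mathbb E_t\bar S_t$, now gives $\varepsilon\ge C^{-k}$. This proves (10). ∎

### E. Proof of Theorem 2

Let $d_0=e^{-L}/3$. The functions $-\log$, $\omega$ and $\chi$ are analytic and bounded by $C$ on the closed disc of radius $1-d_0$ about $1$, uniformly in $\alpha$.

**Lemma 3.** *Let $f$ be analytic and bounded by $C$ on that disc. Let $Y$ follow (1) with mean $\lambda=I_0z$, and put $\xi=Y-\lambda$. Then*

$$|\mathbb E\hat f_k(Y)-f(z)|\le Ce^{-ck},\qquad \|\hat f_k(Y)\|_{L^2}\le C^{k+1}(1+k/q)^k. \tag{18}$$

*If $k=\lfloor\delta q\rfloor$, with $\delta$ sufficiently small and $q$ sufficiently large in terms of $L$, then also*

$$\|\hat f_k(Y)-f(z)-f'(z)\xi/I_0\|_{L^4}\le C/q, \tag{19}$$

$$\mathbb P\{|\hat f_k(Y)-f(z)|>e^{-2L}/2\}\le2e^{-cq}. \tag{20}$$

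*Proof.* Let $T$ be the degree-$k$ Taylor polynomial of $f$ at $1$. Then $|T-f|\le Ce^{-ck}$ on the disc of radius $1-2d_0$, which gives the bias bound. Since $|z-1|\le1-3d_0$, Cauchy's estimates show that $b_j=T^{(j)}(z)/j!$ satisfies

$$|b_j|\le Cd_0^{-j},\qquad |b_0-f(z)|+|b_1-f'(z)|\le Ce^{-ck}.$$

By (5) and (6), $\hat f_k(y)$ is obtained by applying $T(I_0^{-1}\partial_s)$ to $(1+s)^ye^{-\sigma^2\log^2(1+s)/2}$ at $s=0$. Expanding $T$ about $z$ therefore gives

$$\hat f_k(y)=\sum_{j=0}^kb_jU_j(y;\lambda).$$

For $|s|=r\le1/2$, we have $|\log(1+s)|\le2r$ and $|\log(1+s)-s|\le r^2$. The bracket in (5) thus has modulus at most $\exp(2r|\xi|+2vr^2)$. For $j\ge1$, Cauchy's estimate with $r=j/(2(|\xi|+\sqrt{jv}+j))$ yields

$$|U_j(Y;\lambda)|\le\Big[9\Big(\frac{|\xi|}{I_0}+\sqrt{\frac jq}+\frac jq\Big)\Big]^j. \tag{21}$$

By Bernstein's inequality, $\|U_j\|_{L^4}\le[C(\sqrt{j/q}+j/q)]^j$. Summing over $j$ completes the proof of (18).

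For $k\le\delta q$, the terms with $j\ge2$ have total $L^4$ norm at most

$$C\sum_{j=2}^k(Cj/q)^{j/2}\le\frac Cq\sum_{j\ge2}j\,(C\delta)^{(j-2)/2}\le\frac Cq.$$

This proves (19). Finally, $|\xi|\le\sqrt\delta I_0$ except with probability at most $2e^{-\delta q/3}$. On that event, (21) gives $|U_j|\le(27\sqrt\delta)^j$, and hence $|\hat f_k-f(z)|\le C\sqrt\delta+Ce^{-ck}$. This proves (20). ∎

*Proof of (a).* We have $\mathbf A(\hat{\mathbf x}-\mathbf x)=\mathbf P(\mathbf g-\mathbf l)$. Since $k\le\delta\kappa(q)\le n$, (18) gives

$$\|g_i\|_{L^2}\le C(2+n/q)^{Ck}\le CN^{1/4}$$

for small $\delta$. The squared bias of $\mathbf P(\mathbf g-\mathbf l)$ is at most $CNe^{-ck}$. By independence, its total variance is $\sum_iP_{ii}\mathrm{Var}(g_i)\le Cp\sqrt N$. This proves (a).

*Proof of (b).* Put $\varepsilon_i=w_i(g_i-l_i)+\zeta_i$ and $f=\chi-l_i\omega$. At $z=e^{-l_i}$, we have $f(z)=0$ and $qf'(z)\xi_i/I_0=-\zeta_i$. Also,

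$$w_i(g_i-l_i)=q\hat f_k(Y_i)-l_i\big(w_i-q\hat\omega_k(Y_i)\big).$$

Since $\omega(z)\ge e^{-2L}$, (20) shows that the clipping in (8) is active with probability at most $2e^{-cq}$. By (19) and Hölder's inequality, the last term has $L^2$ norm at most $Ce^{-cq}$. Clipping only moves the weight toward $q_i$. Lemma 3 therefore gives

$$|\mathbb E\varepsilon_i|\le Ce^{-cq},\qquad \|\varepsilon_i\|_{L^2}\le C,\qquad \|w_i-q_i\|_{L^4}\le C\sqrt q. \tag{22}$$

Let $\mathbf W=\mathrm{diag}\{w_i\}$ and $\mathbf u^\circ=\mathbf A(\mathbf x^\circ-\mathbf x)$. The normal equations and (3) give

$$\mathbf A^T\mathbf{WA}(\hat{\mathbf x}-\mathbf x^\circ)=\mathbf A^T\big(\boldsymbol\varepsilon-(\mathbf W-\mathbf Q)\mathbf u^\circ\big).$$

Since every $w_i\ge cq$,

$$cq\,\|\mathbf A(\hat{\mathbf x}-\mathbf x^\circ)\|_2\le\|\mathbf P\boldsymbol\varepsilon\|_2+\|(\mathbf W-\mathbf Q)\mathbf u^\circ\|_2.$$

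By (22) and independence, $\mathbb E\|\mathbf P\boldsymbol\varepsilon\|_2^2\le Cp+CNe^{-cq}$. This is at most $Cp$ when $C_0$ is large.

For large $C_0$ we also have $\lambda_i\ge1$, so each $\xi_i$ has kurtosis at most $4$. The same then holds for the linear combinations $u_i^\circ$. Hence

$$\mathbb E\|(\mathbf W-\mathbf Q)\mathbf u^\circ\|_2^2\le\sum_i\|w_i-q_i\|_{L^4}^2\|u_i^\circ\|_{L^4}^2\le Cq\,\mathbb E\|\mathbf u^\circ\|_2^2\le Cp.$$

Since $\mathbf F\preceq q\mathbf A^T\mathbf A$, part (b) follows. ∎

### F. Proof of Theorem 3

Let $\lambda(l)=I_0e^{-l}$ and $r(l)=\lambda(l)/(\lambda(l)+\sigma^2)$. On $[-1,L+1]$, we have $c\alpha\le r\le C\alpha$ and $|r'|,|r''|\le r$. Also $\alpha I_0=\alpha^2v=q$. For feasible $\mathbf x'$ and $\mathbf u=\mathbf A(\mathbf x'-\mathbf x)$,

$$\mathsf L(\mathbf x')-\mathsf L(\mathbf x)=\sum_i\int_0^{u_i}r(l_i+s)\big[\lambda(l_i)-\lambda(l_i+s)+\xi_i\big]\,ds. \tag{23}$$

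*Proof of (a).* At a stationary point, the derivative in the feasible direction toward $\mathbf x$ is nonnegative. By (23),

$$cq\|\mathbf u\|_2^2\le\Big|\sum_i\xi_i\,r(l_i+u_i)u_i\Big|.$$

The functions $s\mapsto r(l_i+s)s$ are $C\alpha$-Lipschitz on the feasible intervals. Thus (12) and Markov's inequality bound the probability that $\rho<\|\mathbf u\|_2\le2\rho$ by $Cp/(q\rho^2)$. Summing over dyadic shells gives

$$\mathbb P\{\|\mathbf u\|_2>\rho\}\le Cp/(q\rho^2). \tag{24}$$

Integrating this tail bound proves (a).

*Proof of (b).* Fix $M\ge1$, and put $\rho=M\sqrt{p/q}$ and $\eta=\sqrt h\,\rho\to0$. If $\|\mathbf u\|_2\le\rho$, then $\|\mathbf u\|_\infty\le\eta$, so this ball is eventually feasible. On it, (23) equals

$$\tfrac12\|\mathbf x'-\mathbf x^\circ\|_{\mathbf F}^2-\tfrac12\|\mathbf x-\mathbf x^\circ\|_{\mathbf F}^2+\mathrm{Rem}(\mathbf u),$$

where

$$\mathrm{Rem}(\mathbf u)=\sum_iO(q|u_i|^3)+\sum_i\xi_i\int_0^{u_i}\big(r(l_i+s)-r(l_i)\big)\,ds.$$

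Applying (12) with $\Lambda=C\alpha\eta$ gives

$$\mathbb E\sup|\mathrm{Rem}|\le C\eta\big(q\rho^2+\rho\sqrt{pq}\big)=o(p).$$

By (24) and Markov's inequality, both $\hat{\mathbf x}$ and $\mathbf x^\circ$ lie in the ball with probability at least $1-C/M^2$. Then $\mathsf L(\hat{\mathbf x})\le\mathsf L(\mathbf x^\circ)$ implies $\|\hat{\mathbf x}-\mathbf x^\circ\|_{\mathbf F}^2\le4\sup|\mathrm{Rem}|$. Since $M$ is arbitrary, (b) follows.

*Proof of (c).* Write $Y=K+\sigma Z$, with $K$ Poisson and $Z$ standard normal. The variables

$$s_P=K/\lambda-1,\qquad s_G=e^{Z/\sigma-1/(2\sigma^2)}-1$$

are independent and centered, with variances $1/\lambda$ and $e^{1/\sigma^2}-1$. For bounded $f$,

$$\mathbb E[f(Y)s_P]=\mathbb E[f(Y)s_G]=\mathbb E[f(Y+1)-f(Y)]=\partial_\lambda\mathbb Ef(Y). \tag{25}$$

So the score for $\lambda$ is the conditional mean, given $Y$, of any convex combination of $s_P$ and $s_G$. Minimizing the variance of that combination gives the first inequality below for the Fisher information $\mathcal I(\lambda)$. The second is the Cramér–Rao inequality for the estimator $Y$:

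$$\lambda+\frac1{e^{1/\sigma^2}-1}\le\frac1{\mathcal I(\lambda)}\le\lambda+\sigma^2. \tag{26}$$

The ratio of the two bounds is largest as $\lambda\to0$. Since $\mathbf F^*=\mathbf A^T\mathrm{diag}\{\lambda_i^2\mathcal I(\lambda_i)\}\mathbf A$, part (c) follows. ∎

### G. Proof of Theorem 4

All constants in this subsection are absolute.

*1) Upper bound.* Choose $\Phi$ with

$$\Phi'(y)=\frac{\max\{y,\sigma\}}{\max\{y,\sigma\}+\sigma^2},$$

and set $\psi(y,l)=\Phi(y)-\mathbb E_l\Phi(Y)$. This is centered and nondecreasing in $l$. Fix a ray with mean $\lambda$, and put $b=\max\{\lambda,\sigma\}$.

By (25) and convexity of $\Phi$, we have $d\ge\lambda\,\mathbb E\Phi'(Y)\ge c\lambda\Phi'(\lambda)$. For the second inequality, $\Phi'\ge\Phi'(\lambda)/16$ everywhere if $\lambda\le16\sigma$. Otherwise Chebyshev's inequality gives $Y\ge\lambda/2$ with probability at least $1/2$.

Next, $|\Phi(Y)-\Phi(\lambda)|\le\Phi'(\lambda)|\xi|(1+|\xi|/b)$. Since $\mathbb E\xi^4\le4(\lambda+\sigma^2)^2$ and $\lambda+\sigma^2\le2b^2$, it follows that $V\le C\Phi'(\lambda)^2(\lambda+\sigma^2)$.

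Finally, $\Phi'(\lambda)$ is within a factor $2$ of $b/(\lambda+\sigma^2)$. With $\vartheta_i=\max\{1,\sigma/\lambda_i\}$, we obtain

$$d(l_i)\ge c\,\vartheta_iq_i,\qquad V(l_i)\le C\vartheta_i^2q_i.$$

The ratio in (11) is therefore at most $C\max_i\vartheta_i/\min_i\vartheta_i\le C\max\{1,\varrho\}$.

*2) Lower bound.* Let $\psi$ be admissible, with worst-case ratio $\Gamma$. We may assume $\Gamma\le\varrho$. For $\sigma\ge1$, Cauchy–Schwarz and (26) give

$$d(l_i)^2\le2q_iV(l_i), \tag{27}$$

so $\Gamma\ge1/2$. Put $\theta=C_4\sqrt{\log\varrho}$ with $C_4$ large, and consider the two intensities

$$\lambda_1=I_0e^{-L},\qquad \lambda_2=e^{-\theta}\min\{I_0,\sigma\}.$$

If $\lambda_2\le\lambda_1$, the claim follows from $\Gamma\ge1/2$. Otherwise write $\psi_j$, $V_j$, $d_j$ and $q_j$ for the quantities at these two levels. Convexity gives $\psi_2\le\psi_1$ pointwise.

Couple the measurements by $Y_2=Y_1+K$, with an independent $K\sim\mathrm{Poisson}\{\lambda_2-\lambda_1\}$. Since $\sigma(e^{\theta/\sigma}-1)\le e^\theta$, we have

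$$\mathbb Ee^{\theta K/\sigma}\le e,\qquad \mathbb P\{K>\sigma\theta\}\le e^{1-\theta^2}.$$

For $0\le j\le\sigma\theta$, shifting the Gaussian noise and applying Cauchy–Schwarz gives

$$\mathbb E|\psi_1(Y_1+j)|\le\sqrt{V_1}\,e^{j^2/(2\sigma^2)}\le\sqrt{V_1}\,e^{\theta j/\sigma}.$$

The variable $\psi_2(Y_2)$ is centered, and its positive part is at most $|\psi_1(Y_2)|$. Splitting at $K=\sigma\theta$ therefore gives

$$\mathbb E|\psi_2(Y_2)|\le C\sqrt{V_1}+C\sqrt{V_2}\,e^{-\theta^2/2}.$$

By the proof of Theorem 3(c), $d_2=\lambda_2\mathbb E[\psi_2(Y_2)s_G]$. Also $\sigma|s_G|\le e^{|Z|+1/2}$. Splitting at $|Z|=\theta$ gives

$$\frac{\sigma d_2}{\lambda_2}\le Ce^\theta\,\mathbb E|\psi_2(Y_2)|+C\sqrt{V_2}\,e^{-\theta^2/8}\le Ce^\theta\sqrt{V_1}+C\sqrt{V_2}\,e^{-\theta^2/8}.$$

The one-level family in (11) gives $V_2q_2\le\varrho d_2^2$. Since $q_2\ge\lambda_2^2/(2\sigma^2)$, we get $\sqrt{V_2}\le\sqrt{2\varrho}\,\sigma d_2/\lambda_2$. For large $C_4$, the last term above is thus absorbed into the left side. Together with (27), this yields

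$$d_2\le Ce^\theta\lambda_2\sqrt{V_1}/\sigma,\qquad d_1\le C\lambda_1\sqrt{V_1}/\sigma.$$

Now take $\pi_1=1/d_1$ and $\pi_2=1/d_2$ in (11). Then

$$\Gamma\ge\frac{V_1q_2}{4d_1d_2}\ge c\,e^{-\theta}\frac{\lambda_2}{\lambda_1}=c\,\varrho\,e^{-2\theta},$$

which completes the proof. ∎
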